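\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\mean}{mean}
\DeclareMathOperator{\sign}{sign}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\par\nopagebreak\smallskip}
\begin{document}
\title{Finite sum approximation of symmetric copulas:\\ a threshold at summable eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a symmetric square integrable copula density can be approximated in $L^1$ by copula densities whose eigenfunction expansions have $n$ terms. Consider the densities with values in $[1/2,3/2]$ whose nontrivial eigenvalues lie in the unit ball of $\ell^p$, $0<p<2$. If the approximating sum may be negative, the worst case error has order $n^{1/2-1/p}$. We show that copulas reach this rate, up to a power of $\log n$, when $p\le1$, and reach no polynomial rate when $p>1$. The second fact comes from a continuous density, uniformly as close to $1$ as desired, with eigenvalues in $\ell^p$ for every $p>1$. Its truncated expansion has error at most $n^{-1/2+o(1)}$, but every non-negative function of rank $n$ has error at least $\exp(-(\log n)^{1/2+o(1)})$. Summable eigenvalues give a polynomial rate even without bounds on the density. Consequences for copula-based Markov chains are derived.
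\end{abstract}

\section{Introduction}
A copula density is a probability density on $[0,1]^2$ whose two marginals are uniform. When it is symmetric and square integrable, the spectral theorem gives the $L^2$ expansion
\begin{equation}\label{exp}
c(u,v)=1+\sum_{k\ge1}\lambda_k\varphi_k(u)\varphi_k(v),\qquad 1\ge|\lambda_1|\ge|\lambda_2|\ge\cdots,
\end{equation}
where $\{1,\varphi_1,\varphi_2,\dots\}$ is orthonormal. Longla (2023) \cite{L} turned \eqref{exp} into a method for building copulas. The finite sums are the most tractable among them. They have finitely many coefficients to estimate, and they generate $\psi$-mixing Markov chains when $|\lambda_1|<1$. The difficulty is to keep the sum non-negative. For this purpose Longla (2023) \cite{L} uses a sufficient condition, which can be written as
\begin{equation}\label{longla}
\sum_{k\ge1}|\lambda_k|a_k\le1,\qquad
a_k=\begin{cases}\max\varphi_k^2&\text{if }\lambda_k<0,\\ -\min\varphi_k\,\max\varphi_k&\text{if }\lambda_k>0.\end{cases}
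\end{equation}
Here $a_k\ge1$, because $\int\varphi_k^2=1$ and $\int(\max\varphi_k-\varphi_k)(\varphi_k-\min\varphi_k)\ge0$. So \eqref{longla} forces $\sum|\lambda_k|\le1$. It also passes to every truncation of the series. Under \eqref{longla}, the first $n$ terms therefore form a copula density, at $L^2$ distance at most $n^{-1/2}$ from $c$. The expansion \eqref{exp} itself needs only $\sum\lambda_k^2<\infty$. We ask how far beyond \eqref{longla} the finite sum copulas remain efficient approximations, when their eigenfunctions can be chosen freely.

The positivity problem has been met by several authors. Amblard et al. (2013) \cite{AGM} showed that the projection on a finite tensor basis preserves all square integrable copula densities only when the kernel of the projection is non-negative. Koudou et al. (2026) \cite{KNP} observed that truncated Lancaster expansions can be negative. They proposed either a condition similar to \eqref{longla} or passing to the positive part, which is in general no longer a finite sum. For matrices, Song and Ng (2020) \cite{SN} and Budzinskiy (2023) \cite{Bu} studied algorithms for low rank approximation with non-negative entries, and their local convergence. Strong lower bounds are known when the \emph{factors} of the approximation must be non-negative or positive semidefinite, see Chan et al. (2013) \cite{CLRS} and Lee et al. (2015) \cite{LRS}. They do not cover our problem, in which the factors are arbitrary and only the sum has a sign. We know of no earlier work that determines the worst case rate for this problem from the decay of the eigenvalues.

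We show that condition \eqref{longla} can be weakened to $\sum|\lambda_k|<\infty$ without losing a polynomial rate in $L^1$. If in addition $c$ is bounded and bounded away from zero, the worst case rate of truncation is recovered up to logarithms. On the other hand, \eqref{longla} cannot be weakened to $\sum|\lambda_k|^p\le1$ for any $p>1$. This remains so for continuous densities that are uniformly close to $1$.

The proofs combine several known devices. For the upper bounds, we average over cells on which the leading eigenfunctions are almost constant, as in the spectral regularity lemma of Szegedy (2011) \cite{Sz}. We then compress the rest of the series by the random projection of Johnson and Lindenstrauss (1984) \cite{JL}, whose use for entrywise approximation of matrices is well known (see Udell and Townsend (2019) \cite{UT}). The marginals are restored by the rounding step of Altschuler et al. (2017) \cite{AWR}. For the lower bound, we compose a function of many signs with Hadamard matrices, as in Sherstov (2011) \cite{Sh} and Shi and Zhu (2009) \cite{SZ}. We test against a signed function of low degree, in the spirit of the pseudo-densities of \cite{LRS}. The steps specific to this paper are a clipping and sampling argument, which puts the eigenvalues in every $\ell^p$ with $p>1$, and a decomposition of the square that gives the exact exponent for $p\le1$.

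Section 2 defines the approximation errors and states the threshold theorem. Section 3 contains the upper bounds. Section 4 presents the counterexample and the application to Markov chains. Section 5 lists what remains open. All proofs are in the Appendix.

\section{Finite sums and the threshold}
We call any $g\in L^1([0,1]^2)$ a kernel. It has rank at most $r$ if it is almost everywhere a sum of $r$ products $f(u)h(v)$ of integrable functions. Logarithms are natural, and $|\Omega|$ is the Lebesgue measure of a set $\Omega\subset[0,1]$.

Let $\mathcal F_n$ be the set of copula densities \eqref{exp} with at most $n$ non-zero $\lambda_k$ and with bounded $\varphi_k$. For a symmetric square integrable copula density $c$, define
\[
E_n(c)=\inf_{d\in\mathcal F_n}\|c-d\|_1,\qquad E_n^{\pm}(c)=\inf_{\rank g\le n+1}\|c-g\|_1 .
\]
The second infimum allows kernels of any sign, so $E_n^\pm(c)\le E_n(c)$. For $0<p<2$, put
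\[
\Lambda_p(c)=\Big(\sum_{k\ge1}|\lambda_k|^p\Big)^{1/p},\qquad \beta=\frac1p-\frac12 .
\]
If $\Lambda_p(c)\le B$, then $|\lambda_r|\le Br^{-1/p}$ and $\sum_{k\ge r}|\lambda_k|^q\le|\lambda_r|^{q-p}B^p$ for $q\ge p$. This gives the classical tail bounds
\begin{equation}\label{tail}
\Big(\sum_{k\ge r}\lambda_k^2\Big)^{1/2}\le Br^{-\beta},\qquad\text{and}\qquad \sum_{k\ge r}|\lambda_k|\le Br^{1/2-\beta}\quad\text{if }p\le1.
\end{equation}
Let $\mathcal C_p$ be the class of symmetric copula densities with $1/2\le c\le3/2$ and $\Lambda_p(c)\le1$. The worst case errors on this class are
\[
e_n(p)=\sup_{c\in\mathcal C_p}E_n(c),\qquad e_n^\pm(p)=\sup_{c\in\mathcal C_p}E_n^\pm(c).
\]

\begin{theorem}\label{main}
Let $0<p<2$. There is a constant $A=A(p)$ such that the following holds for all large $n$.
\begin{enumerate}
\item $A^{-1}n^{-\beta}\le e_n^\pm(p)\le n^{-\beta}$.
\item If $p\le1$, then $A^{-1}n^{-\beta}\le e_n(p)\le An^{-\beta}(\log n)^{3\beta+3}$.
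\item If $p>1$, then
\[
\exp\big(-A\sqrt{\log n}\,(\log\log n)^2\big)\le e_n(p)\le A\Big(\frac{\log\log n}{\log n}\Big)^{\beta}.
\]
\end{enumerate}
In particular,
\[
\lim_{n\to\infty}\frac{-\log e_n(p)}{\log n}=\begin{cases}1/p-1/2&\text{if }0<p\le1,\\ 0&\text{if }1<p<2.\end{cases}
\]
\end{theorem}

The exponent for signed sums is continuous in $p$. The exponent for copulas falls from $1/2$ to $0$ as $p$ passes $1$. The next lemma shows that the fall is caused by non-negativity alone. Symmetry and uniform marginals cost only constant factors.

\begin{lemma}\label{round}
Let $c$ be a symmetric copula density and let $G\ge0$ be a kernel of rank at most $r$. There is a symmetric copula density $d$ of rank at most $2r+1$ with $\|c-d\|_1\le6\|c-G\|_1$. If $G$ is bounded, then $d\in\mathcal F_{2r}$.
\end{lemma}

\section{Construction of approximating copulas}
Averaging over the cells of a product partition preserves non-negativity. The following lemma counts the cells needed to match the accuracy of $r$ terms of \eqref{exp}.

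\begin{lemma}\label{avg}
Let $\Lambda_p(c)\le B$ with $0<p<2$, let $r\ge1$ be an integer and let $\varrho\ge1$. Let $\Omega,\Omega'\subset[0,1]$ be sets of positive measure on which $\sum_k\lambda_k^2\varphi_k^2\le\varrho^2$ almost everywhere. Up to null sets, each of them has a partition into at most $(5\varrho r^\beta)^r$ sets of positive measure, such that the average $\bar c$ of $c$ over the product cells satisfies
\[
\|c-\bar c\|_{L^2(\Omega\times\Omega')}\le2(1+B)r^{-\beta}.
\]
\end{lemma}

The rank of $\bar c$ can be exponential in $r$. When the eigenvalues are summable, the tail of its expansion is a matrix of inner products of vectors with controlled norms. The rank of such a matrix can be reduced with a small error in every entry, by the following form of the Johnson--Lindenstrauss lemma.

\begin{lemma}\label{jl}
Let $(\xi_x)$ and $(\zeta_y)$ be two families of at most $T$ vectors each in $\ell^2$, and let $\pi_{xy}\ge0$. Let $0<\theta\le1/2$ and let $N$ be an integer with $N\theta^2\ge8\log(16T^2)$. There is a matrix $Z$ of rank at most $N$ such that
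\[
|Z_{xy}-\langle\xi_x,\zeta_y\rangle|\le\theta|\xi_x||\zeta_y|\quad\text{for all }x,y,
\]
\[
\sum_{x,y}\pi_{xy}|Z_{xy}-\langle\xi_x,\zeta_y\rangle|\le\frac{3}{\sqrt N}\sum_{x,y}\pi_{xy}|\xi_x||\zeta_y| .
\]
\end{lemma}

These lemmas give rates that need no bounds on the density or on its eigenfunctions.

\begin{theorem}\label{gen}
Let $c$ be a symmetric square integrable copula density with $\Lambda_p(c)\le B$, $0<p<2$. There is $A=A(p,B)$ such that, for $n\ge3$,
\[
E_n(c)\le A\Big(\frac{\log\log n}{\log n}\Big)^{\beta},\qquad\text{and}\qquad E_n(c)\le A\Big(\frac{\log n}{n}\Big)^{\beta/2}\quad\text{if }p\le1 .
\]
\end{theorem}

When $c$ is bounded away from zero, entrywise errors of constant size do not destroy non-negativity. We use this, with a different cut-off $r$ on different parts of the square, to recover the full exponent.

\begin{theorem}\label{sharp}
Let $c$ be a symmetric copula density with $0<a\le c\le b<\infty$ and $\Lambda_p(c)\le B$, where $0<p\le1$. There is $A=A(p,B,a,b)$ such that, for $n\ge3$,
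\[
E_n(c)\le An^{-\beta}(\log n)^{3\beta+3}.
\]
\end{theorem}

\begin{remark}\label{mercer}
By Mercer's theorem, a continuous symmetric density with non-negative eigenvalues has $\Lambda_1(c)<\infty$. For such a density, $E_n(c)=O((\log n/n)^{1/4})$. If it is also strictly positive on $[0,1]^2$, then $E_n(c)=O(n^{-1/2}(\log n)^{9/2})$.
\end{remark}

\section{A counterexample beyond summable eigenvalues}
\subsection{Local perturbations of the independence copula}
For a real $N\times N'$ matrix $F$, let $\|F\|_{(p)}$ be the $\ell^p$ norm (quasi-norm if $p<1$) of the singular values of $F/\sqrt{NN'}$. Write $\mean F$ for the average of the entries, and $\langle F,F'\rangle$ for the average of the products $F_{xy}F'_{xy}$. Then $\|F\|_{(2)}^2=\langle F,F\rangle$. Trace duality and H\"older's inequality give
\begin{equation}\label{schatten}
|\langle F,F'\rangle|\le\|F\|_{(1)}\|F'\|_{(\infty)},\qquad \|F\|_{(p)}\le(\rank F)^{1/p-1/2}\|F\|_{(2)}\quad(0<p\le2).
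\end{equation}

Take two intervals $I,J\subset[0,1]$ of length $\alpha$ with disjoint interiors. Cut $I$ into $N$ equal intervals $I_x$, and $J$ into $N'$ equal intervals $J_y$. On each piece $[u_0,u_1]$, put $s(u)=\sin(2\pi(u-u_0)/(u_1-u_0))$. Define
\begin{equation}\label{pert}
P_F(u,v)=P_F(v,u)=F_{xy}s(u)s(v)\quad\text{for }(u,v)\in I_x\times J_y,
\end{equation}
and $P_F=0$ elsewhere.

\begin{lemma}\label{embed}
The kernel $P_F$ is continuous and symmetric, has zero marginals, and satisfies $|P_F|\le\max|F_{xy}|$. It has finite rank, and for every $p>0$ its eigenvalues have $\ell^p$ norm $2^{1/p-1}\alpha\|F\|_{(p)}$.
\end{lemma}

\subsection{The example}
We take for $F$ a matrix $Y$ of low rank, clipped to a small interval. The clipping changes very few entries. Some of these entries are very negative in $Y$, and they carry a probability weight $W$. Matrices of small trace norm cannot distinguish $W$ from a signed weight $W_0$ of moderate size. Hence a kernel of small trace norm that is close to $1+P_F$ in $L^1$ inherits the negative values that the clipping removed.

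\begin{lemma}\label{key}
There is an absolute constant $A_0$ with the following property. For every large integer $t$ there are numbers $R\ge t^4$ and $K\ge1$, both at most $\exp(A_0\sqrt t\,(\log t)^2)$, and matrices $F,Y,W,W_0$ of the same size, such that:
\begin{enumerate}
\item $|F_{xy}|\le1/t$ for all $x,y$, and $\|F\|_{(q_t)}\le24\sqrt R$, where $1/q_t=1-1/\log t$;
\item $\|Y\|_{(1)}\le8\sqrt R$ and $K\mean|Y-F|\le1/4$, the absolute value being entrywise;
\item $W_{xy}\ge0$, $\mean W=1$, and $Y_{xy}=-8$ whenever $W_{xy}\ne0$;
\item $|(W_0)_{xy}|\le K$ for all $x,y$, and $\|W-W_0\|_{(\infty)}\le2\cdot8^{-t}$.
\end{enumerate}
\end{lemma}

Placing one perturbation \eqref{pert} for each $t$, on disjoint intervals, gives a single copula that is hard to approximate at all large ranks.

\begin{theorem}\label{counter}
Let $0<\eta\le1/2$ and $p_0>1$. There is a continuous symmetric copula density $c$ with
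\[
|c-1|\le\eta,\qquad \sum_k|\lambda_k|^{p_0}\le1,\qquad \sum_k|\lambda_k|^p<\infty\quad\text{for every }p>1,
\]
such that, for all large $n$, every non-negative kernel $G$ of rank at most $n$ satisfies
\begin{equation}\label{lower}
\|c-G\|_1\ge\exp\big(-A\sqrt{\log n}\,(\log\log n)^2\big).
\end{equation}
Here $A$ is an absolute constant. The kernel $G$ need not be symmetric or have uniform marginals.
\end{theorem}

\begin{remark}
By \eqref{tail}, at most $\varepsilon^{-2-o(1)}$ terms of the expansion of this density give an $L^2$ error $\varepsilon$. By \eqref{lower}, a copula needs at least $\exp((\log(1/\varepsilon))^{2-o(1)})$ terms for the same error, even in $L^1$ and with any choice of functions. In particular, all sufficiently long truncations take negative values, although $c\ge1-\eta$. Remark \ref{mercer} shows that no continuous example can have only non-negative eigenvalues.
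\end{remark}

\subsection{Application to copula-based Markov chains}
Let $\mathbb P_c^T$ be the law of $(U_0,\dots,U_T)$, $T\ge1$, for the stationary Markov chain with uniform marginals and copula density $c$. Let $d_{TV}$ be the total variation distance. If $c^j$ is the density of $(U_0,U_j)$, the $\psi$-mixing coefficient of the chain is $\psi_j=\|c^j-1\|_\infty$. The chain is $\psi$-mixing when $\psi_j\to0$.

\begin{corollary}\label{chain}
\begin{enumerate}
\item Let $c$ be a symmetric square integrable copula density with $\Lambda_1(c)\le B$. For $n\ge3$ there is $d\in\mathcal F_n$ that generates a $\psi$-mixing chain and satisfies $d_{TV}(\mathbb P_c^T,\mathbb P_d^T)\le A(B)\,T(\log n/n)^{1/4}$ for all $T$.
\item The density $c$ of Theorem \ref{counter} generates a reversible chain with $\psi_j\le\eta^j$. For large $n$, the distance from $\mathbb P_c^T$ to any law whose first two coordinates have a density of rank at most $n$ is at least half the right side of \eqref{lower}.
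\end{enumerate}
\end{corollary}

The second statement covers the chains generated by $\mathcal F_{n-1}$, those generated by Bernstein or checkerboard copulas on an $n\times n$ grid, and hidden Markov models with $n$ states and absolutely continuous emissions.

\section{Conclusion and comments}
In the scale of $\ell^p$ conditions on the eigenvalues, $p=1$ is the exact limit for a guaranteed polynomial rate of $L^1$ approximation by finite sum copulas. The bounds on the eigenfunctions in \eqref{longla} are not needed for such a rate, but the power $1$ cannot be raised. Continuity, closeness to independence and exponential $\psi$-mixing do not make up for the loss of summability.

Three questions are not settled here. For $1<p<2$, the two bounds of Theorem \ref{main} determine the exponent of $e_n(p)$ but not its order. For $p\le1$, we do not know whether a logarithmic factor is needed, or whether the exponent $\beta$ holds without the bounds $a\le c\le b$. Finally, our upper bounds are proved in $L^1$ only, and the corresponding $L^2$ rate for $p\le1$ is left open. The lower bounds hold in $L^2$ as well, since $\|\cdot\|_1\le\|\cdot\|_2$.

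\section{Appendix of proofs}

\pf{Lemma \ref{round}}
Put $\varepsilon=\|c-G\|_1$ and $G_0(u,v)=(G(u,v)+G(v,u))/2$. Then $\rank G_0\le2r$ and $\|c-G_0\|_1\le\varepsilon$. The marginal $w(u)=\int G_0(u,v)dv$ satisfies $\|w-1\|_1\le\varepsilon$. Let
\[
f=1/\max(1,w),\qquad G_1(u,v)=f(u)f(v)G_0(u,v).
\]
Since $0\le1-f(u)f(v)\le(1-f(u))+(1-f(v))$, we have $\|G_0-G_1\|_1\le2\int(w-1)_+\le2\varepsilon$.

The function $h(u)=1-\int G_1(u,v)dv$ takes values in $[0,1]$, and $\int h=\iint(c-G_1)\le3\varepsilon$. Set $d(u,v)=G_1(u,v)+h(u)h(v)/\int h$, or $d=G_1$ if $\int h=0$. This is a symmetric copula density of rank at most $2r+1$, and $\|c-d\|_1\le6\varepsilon$.

If $G$ is bounded, so is $d$, and so are its eigenfunctions with non-zero eigenvalues. One of them is the constant $1$. Hence $d\in\mathcal F_{2r}$. $\square$

\pf{Lemma \ref{avg}}
By the usual volume argument, the ball of radius $\varrho$ in $\mathbb R^{r-1}$ splits into at most $(1+4\varrho r^\beta)^{r-1}$ Borel sets of diameter at most $r^{-\beta}$. Partition $\Omega$ and $\Omega'$ by the preimages of these sets under $w(u)=(\lambda_k\varphi_k(u))_{k<r}$, and discard null sets.

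Let $\mathcal P$ and $\mathcal P'$ denote averaging over the cells in the first and in the second variable. They are orthogonal projections. Write $c=c_0+c_1$, where $c_1$ is the part of \eqref{exp} with $k\ge r$. By orthonormality in $v$,
\[
\|c_0-\mathcal Pc_0\|^2_{L^2(\Omega\times[0,1])}=\int_\Omega|w-\mathcal Pw|^2\le r^{-2\beta}.
\]
Also $\|c_1-\mathcal Pc_1\|_{L^2(\Omega\times[0,1])}\le\|c_1\|_2\le Br^{-\beta}$ by \eqref{tail}. So $c-\mathcal Pc$ has norm at most $(1+B)r^{-\beta}$ in $L^2(\Omega\times\Omega')$. The same holds for $c-\mathcal P'c$. It remains to write $c-\bar c=(c-\mathcal Pc)+\mathcal P(c-\mathcal P'c)$. $\square$

\pf{Lemma \ref{jl}}
The vectors span a finite dimensional space. Let $\Gamma$ map it to $\mathbb R^N$ by a matrix with independent centered normal entries of variance $1/N$. Put $Z_{xy}=\langle\Gamma\xi_x,\Gamma\zeta_y\rangle$.

For a fixed vector $z$ and $\theta\le1/2$, the Chernoff bound for the chi-square law gives
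\[
\mathbb P\big(\big||\Gamma z|^2-|z|^2\big|>\theta|z|^2\big)\le2e^{-N\theta^2/8}.
\]
Apply this to $z=\xi_x/|\xi_x|\pm\zeta_y/|\zeta_y|$, zero vectors being trivial. By polarization, the first conclusion fails with probability at most $4T^2e^{-N\theta^2/8}\le1/4$.

The variable $Z_{xy}$ has mean $\langle\xi_x,\zeta_y\rangle$ and variance at most $2|\xi_x|^2|\zeta_y|^2/N$. By Markov's inequality, the second conclusion fails with probability at most $\sqrt2/3<1/2$. So some $\Gamma$ satisfies both. $\square$

\pf{Theorem \ref{gen}}
Implied constants depend on $p$ and $B$. Since $E_n(c)\le2$, we may assume that $n$ is large. For a large integer $r$, let
\[
\Omega=\Omega'=\Big\{u:\ \sum_k\lambda_k^2\varphi_k^2(u)\le r^\beta\Big\}.
\]
The complement of $\Omega$ has measure at most $B^2r^{-\beta}$. The marginals are uniform, so the integral of $c$ outside $\Omega\times\Omega'$ is at most $2B^2r^{-\beta}$.

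Apply Lemma \ref{avg} with $\varrho=r^{\beta/2}$, and extend $\bar c$ by zero. Then $\bar c$ is bounded and non-negative, and $\|c-\bar c\|_1=O(r^{-\beta})$. Its rank is at most $T=(5r^{3\beta/2})^r$. Take the largest $r$ with $2T\le n$, which has order $\log n/\log\log n$. Lemma \ref{round} gives the first bound.

Now let $p\le1$. We first record three facts that hold for any sets and partitions in Lemma \ref{avg}. Write $\varphi_k(Q)$ for the average of $\varphi_k$ on a cell $Q$. For cells $Q\subset\Omega$ and $Q'\subset\Omega'$, put
\[
\xi_Q=\big(|\lambda_k|^{1/2}\varphi_k(Q)\big)_{k\ge r},\qquad
\zeta_{Q'}=\big(\sign(\lambda_k)|\lambda_k|^{1/2}\varphi_k(Q')\big)_{k\ge r},
\]
and let $h_r=\sum_{k\ge r}|\lambda_k|\varphi_k^2$. Integrating \eqref{exp} over $Q\times Q'$ gives
\begin{equation}\label{split}
\bar c_{QQ'}=L_{QQ'}+\langle\xi_Q,\zeta_{Q'}\rangle,\qquad L_{QQ'}=1+\sum_{k<r}\lambda_k\varphi_k(Q)\varphi_k(Q'),
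\end{equation}
where $\rank L\le r$. By Jensen's inequality,
\begin{equation}\label{jensen}
|\xi_Q|^2\le\frac1{|Q|}\int_Qh_r,\qquad|\zeta_{Q'}|^2\le\frac1{|Q'|}\int_{Q'}h_r .
\end{equation}
By \eqref{tail}, $\int_0^1h_r\le Br^{1/2-\beta}$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{cs}
\sum_{Q,Q'}|Q||Q'||\xi_Q||\zeta_{Q'}|\le\sqrt{|\Omega||\Omega'|}\;Br^{1/2-\beta}.
\end{equation}

Return to the sets chosen above, and apply Lemma \ref{jl} with $\theta=1/(2\sqrt r)$. We can take $N=O(r^2\log r)$. Define
\[
G=L_{QQ'}+Z_{QQ'}+\theta|\xi_Q||\zeta_{Q'}|\quad\text{on }Q\times Q',
\]
and $G=0$ outside $\Omega\times\Omega'$. This kernel is bounded and has rank at most $r+N+1$. By \eqref{split}, on each cell
\[
0\le\bar c\le G\le\bar c+2\theta|\xi_Q||\zeta_{Q'}|.
\]
So $\|G-\bar c\|_1\le Br^{-\beta}$ by \eqref{cs}, and $\|c-G\|_1=O(r^{-\beta})$. Choose $r$ of order $\sqrt{n/\log n}$ with $2(r+N+1)\le n$, and apply Lemma \ref{round}. $\square$

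\pf{Theorem \ref{sharp}}
Implied constants depend on $p,B,a,b$. Note that $\beta\ge1/2$. By Bessel's inequality,
\[
\sum_k\lambda_k^2\varphi_k^2(u)\le\int_0^1 c(u,v)^2dv\le b\quad\text{almost everywhere}.
\]
So Lemma \ref{avg} applies, with $\varrho=\sqrt b$, to any two sets of positive measure.

\emph{Step 1: decomposition of the square.} Let $m\ge2$ be a power of $2$ and $\mathcal D=\{1,2,4,\dots,m\}$. With $h_r$ as in the previous proof, put
\[
f=1+\sum_{r\in\mathcal D}r^{\beta-1/2}h_r,\qquad S=\int_0^1f,\qquad\Omega_i=\{2^i\le f<2^{i+1}\},\quad i\ge0 .
\]
By \eqref{tail}, $S=O(\log m)$. The sets $\Omega_i$ cover $[0,1]$ up to a null set, and $|\Omega_i|\le S2^{-i}$.

We keep the rectangles $\Omega_i\times\Omega_j$ of positive measure with $2^{i+j}\le m^\beta$. There are $O(\log^2m)$ of them. Almost everywhere outside them we have $f(u)f(v)>m^\beta$. By Markov's inequality, the integral of $c$ over that region is at most $bS^2m^{-\beta}$. We set $G=0$ there.

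\emph{Step 2: the cut-off on a kept rectangle.} Put $\alpha=2^{-(i+j)/2}$. Then $m^{-\beta/2}\le\alpha\le1$ and $\sqrt{|\Omega_i||\Omega_j|}\le S\alpha$. The number $m\alpha^{1/\beta}$ lies in $[\sqrt m,m]$. Let $r$ be the least element of $\mathcal D$ that is not smaller than it. Then
\begin{equation}\label{r}
\sqrt m\le r\le m,\qquad \Big(\frac{r}{2m}\Big)^\beta\le\alpha\le\Big(\frac rm\Big)^\beta .
\end{equation}
Apply Lemma \ref{avg} to $\Omega_i,\Omega_j$ with this $r$. The bound $T$ on the number of cells satisfies $\log(16T^2)=O(r\log m)$. By the Cauchy--Schwarz inequality and \eqref{r},
\begin{equation}\label{err1}
\|c-\bar c\|_{L^1(\Omega_i\times\Omega_j)}\le S\alpha\cdot2(1+B)r^{-\beta}\le2(1+B)Sm^{-\beta}.
\end{equation}

\emph{Step 3: compression.} On $\Omega_i$ we have $h_r\le2^{i+1}r^{1/2-\beta}$, and similarly on $\Omega_j$. By \eqref{jensen}, all products $|\xi_Q||\zeta_{Q'}|$ are at most $V=2r^{1/2-\beta}/\alpha$. By \eqref{r} and $2-4\beta\le0$,
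\[
rV^2=4r^{2-2\beta}\alpha^{-2}\le4^{1+\beta}m^{2\beta}r^{2-4\beta}\le4^{1+\beta}m .
\]
Take $\theta=\min(1/2,a/V)$. Then $r\theta^{-2}\le4r+rV^2/a^2=O(m)$. So Lemma \ref{jl} applies, with $\pi_{QQ'}=|Q||Q'|$, for some $N$ with $m\le N=O(m\log m)$.

Set $G=L_{QQ'}+Z_{QQ'}$ on $Q\times Q'$. Since $\bar c\ge a$, formula \eqref{split} gives $G\ge\bar c-\theta V\ge0$. By \eqref{cs}, \eqref{r} and $N\ge r$,
\begin{equation}\label{err2}
\|G-\bar c\|_{L^1(\Omega_i\times\Omega_j)}\le3r^{-1/2}\cdot S\alpha\cdot Br^{1/2-\beta}\le3BSm^{-\beta}.
\end{equation}

\emph{Step 4: summation.} The kernel $G$ is bounded and non-negative. Each kept rectangle adds at most $r+N$ to its rank, so $\rank G=O(m\log^3m)$. Step 1, \eqref{err1} and \eqref{err2} give $\|c-G\|_1=O(m^{-\beta}\log^3m)$. For large $n$, choose $m$ of order $n/\log^3n$ with $2\rank G\le n$, and apply Lemma \ref{round}. Small $n$ are covered by $E_n(c)\le2$. $\square$

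\pf{Lemma \ref{embed}}
The function $s$ vanishes at the ends of every piece and has integral zero on it. This gives the continuity and the zero marginals. The functions
\[
f_x=\sqrt{2N/\alpha}\;s\,\mathbb I_{I_x},\qquad g_y=\sqrt{2N'/\alpha}\;s\,\mathbb I_{J_y}
\]
together form an orthonormal system, and
\[
P_F(u,v)=\frac{\alpha}{2}\sum_{x,y}\frac{F_{xy}}{\sqrt{NN'}}\big(f_x(u)g_y(v)+g_y(u)f_x(v)\big).
\]
So the non-zero eigenvalues of $P_F$ are $\pm\alpha\sigma/2$, where $\sigma$ runs over the non-zero singular values of $F/\sqrt{NN'}$. $\square$

\pf{Lemma \ref{key}}
We use the matrix Chernoff inequality (Tropp (2015) \cite{Tr}, Theorem 5.1.1). If $X_1,\dots,X_N$ are independent positive semidefinite random matrices of order $n_0$ with $\lambda_{\max}(X_i)\le L_0$, then
\begin{equation}\label{chernoff}
\mathbb E\,\lambda_{\max}\Big(\sum_iX_i\Big)\le(e-1)\lambda_{\max}\Big(\sum_i\mathbb EX_i\Big)+L_0\log n_0 .
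\end{equation}

\emph{Step 1: parameters.} Throughout, $t$ is large. Put
\[
\gamma=\frac1{\log t},\quad \ell=\Big\lceil\frac{8t}{\gamma}\Big\rceil,\quad m=\Big\lceil\frac{\sqrt t}{\log t}\Big\rceil,\quad D=\Big\lceil\frac{12t}{m}\Big\rceil,\quad \nu=\Big\lceil\frac{2\log(8t)}{\gamma^2}\Big\rceil,
\]
\[
M=2^m,\qquad N=\big\lceil2^{(1+\gamma)\ell}\big\rceil,\qquad R=(\ell M)^\nu,\qquad K=\sum_{i\le D}\binom{\ell}{i}.
\]
Then $\ell\le M^{1/4}$ and $R\ge t^4$. Both $\log R=\nu(\log\ell+m\log2)$ and $\log K\le D\log(\ell+1)$ are $O(\sqrt t\,(\log t)^2)$.

\emph{Step 2: square matrices.} Let $H_0$ be the Sylvester--Hadamard matrix of order $M$, and let
\[
H=\begin{pmatrix}H_0&-H_0\\-H_0&H_0\end{pmatrix}.
\]
This matrix has entries $\pm1$, zero row sums, rank $M$, and $\|H\|_{(\infty)}=M^{-1/2}$. For $x,y\in\mathcal X=\{1,\dots,2M\}^\ell$ and $S\subset\{1,\dots,\ell\}$, put
\[
z_i(x,y)=H_{x_iy_i},\qquad z_S=\prod_{i\in S}z_i,\qquad\bar z=\frac1\ell\sum_{i=1}^\ell z_i .
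\]
All products and powers in this step are entrywise. For each fixed $x$ and uniformly random $y$, the $z_i(x,y)$ are independent symmetric signs. Define
\[
Y=-8\bar z^{\,\nu},\qquad F=\max\big(-1/t,\min(Y,1/t)\big),
\]
\[
W=\prod_{i=1}^\ell(1+z_i)=\sum_Sz_S,\qquad W_0=\sum_{|S|\le D}z_S .
\]
Then $W\ge0$ and every row of $W$ has mean $1$. Where $W\ne0$ we have $\bar z=1$, so $Y=-8$. Also $|W_0|\le K$. Since $\rank\bar z\le\ell M$ and rank is submultiplicative for entrywise products, $\rank Y\le R$.

The matrix $z_S$ is a Kronecker product of $|S|$ copies of $H$ and of matrices of ones. Hence $\|z_S\|_{(\infty)}=M^{-|S|/2}$. Using $\ell\le M^{1/4}$ and $mD\ge12t$, we get
\begin{equation}\label{high}
\|W-W_0\|_{(\infty)}\le\sum_{i>D}\frac{\ell^i}{i!}M^{-i/2}\le M^{-D/4}\le8^{-t}.
\end{equation}

Let $\delta$ be the proportion of entries with $F\ne Y$. It is the same in every row. At such an entry,
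\[
|\bar z|>(8t)^{-1/\nu}\ge1-\frac{\log(8t)}{\nu}\ge1-\frac{\gamma^2}2 .
\]
So the rarer sign occurs fewer than $\gamma^2\ell/4$ times among the $z_i$. The binary entropy of $\gamma^2/4$ is at most $\gamma$ for small $\gamma$. The entropy bound for sums of binomial coefficients gives
\begin{equation}\label{delta}
\delta\le2\cdot2^{-(1-\gamma)\ell}.
\end{equation}

\emph{Step 3: sampling the rows.} Choose $x^1,\dots,x^N$ independently and uniformly in $\mathcal X$. In all four matrices keep these $N$ rows, with repetitions, and all the columns.

Let $v_x$ be row $x$ of the square matrix $W-W_0$, divided by $\sqrt{|\mathcal X|}$ and written as a column. For fixed $x$ the functions $z_S(x,\cdot)$ are orthonormal for the uniform law on $\mathcal X$, so $|v_x|^2\le2^\ell$. Put $X_i=v_{x^i}v_{x^i}^\top/N$. Then
\[
\lambda_{\max}(X_i)\le2^{-\gamma\ell}\le2^{-8t},\qquad \lambda_{\max}\Big(\sum_i\mathbb EX_i\Big)\le8^{-2t},
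\]
the second bound being \eqref{high}. For the sampled matrices, $\|W-W_0\|_{(\infty)}^2=\lambda_{\max}(\sum_iX_i)$. By \eqref{chernoff}, its expectation is at most
\[
2\cdot8^{-2t}+2^{-8t}\ell\log(2M)\le4\cdot8^{-2t}.
\]
Fix a sample for which $\|W-W_0\|_{(\infty)}\le2\cdot8^{-t}$. From now on the four letters denote the sampled matrices. The entrywise properties, the properties of single rows and the rank bound of Step 2 are preserved. Thus statements 3 and 4 hold.

\emph{Step 4: the norms.} By \eqref{schatten}, $\|Y\|_{(1)}\le8\sqrt R$. Since $|Y-F|\le8$, inequality \eqref{delta} gives
\[
K\mean|Y-F|\le8K\delta\le16K2^{-\ell/2}\le1/4 .
\]
This is statement 2.

The matrix $Y-F$ has $N\le2\cdot2^{(1+\gamma)\ell}$ rows, and $1/q_t-1/2=1/2-\gamma$. By \eqref{schatten} and \eqref{delta},
\[
\|Y-F\|_{(q_t)}\le N^{1/2-\gamma}\cdot8\sqrt\delta\le16\cdot2^{\ell[(1+\gamma)(1/2-\gamma)-(1-\gamma)/2]}=16\cdot2^{-\gamma^2\ell}\le16 .
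\]
Hence $\|F\|_{(q_t)}\le\|Y\|_{(1)}+16\le24\sqrt R$, which completes statement 1. $\square$

\pf{Theorem \ref{counter}}
\emph{Step 1: the copula.} Let $t_0$ be large. For $t\ge t_0$, take $F_t$ and $R_t$ from Lemma \ref{key}, and put $\alpha_t=1/R_t\le t^{-4}$. Choose pairwise disjoint intervals $I^t,J^t\subset[0,1]$ of length $\alpha_t$. Let $P_t$ be the kernel \eqref{pert} built from $F_t$ on $I^t,J^t$, and put
\[
c=1+\sum_{t\ge t_0}P_t .
\]
The $P_t$ are continuous, have disjoint supports, and satisfy $|P_t|\le1/t$. So the series converges uniformly. For $t_0\ge1/\eta$, the sum $c$ is a continuous symmetric copula density with $|c-1|\le\eta$.

The $P_t$ act on mutually orthogonal subspaces that are orthogonal to the constants. So the non-zero $\lambda_k$ are the non-zero eigenvalues of all the $P_t$. If $p\ge q_t$, Lemmas \ref{embed} and \ref{key} bound the $\ell^p$ norm of the eigenvalues of $P_t$ by
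\[
\alpha_t\|F_t\|_{(q_t)}\le24R_t^{-1/2}\le24t^{-2}.
\]
Each $P_t$ has finite rank and $q_t$ decreases to $1$. Thus $\sum|\lambda_k|^p<\infty$ for every $p>1$. If $t_0$ is so large that $q_{t_0}\le p_0$ and $\sum_{t\ge t_0}24t^{-2}\le1$, then $\sum|\lambda_k|^{p_0}\le1$.

\emph{Step 2: reduction to a matrix.} Fix a large $t\ge t_0$ and drop it from the notation. Let $d$ be a copula density of rank at most $2^t$. Let $I'_x\subset I_x$ and $J'_y\subset J_y$ be the sets on which $s\ge1/2$. Each has one third of the length of its piece. For a kernel $g$, let $[g]$ be the matrix of the averages of $g$ over the sets $I'_x\times J'_y$. These sets have equal areas and total area $\alpha^2/9$. Therefore
\begin{equation}\label{restrict}
\mean\big|[d-c]\big|\le9R^2\|d-c\|_1,\qquad[c]=\mathbf 1+\kappa F .
\end{equation}
Here $\mathbf 1$ is the matrix of ones, and $\kappa\in[1/4,1]$ is the square of the average of $s$ on $I'_x$. That average is the same on all the $I'_x$ and $J'_y$.

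The matrix $[d]$ is non-negative and has rank at most $2^t$. To bound its norm, let $(f_x)$ and $(g_y)$ be vectors whose squared entries have average $1$. Let $f=\sum_xf_x\mathbb I_{I'_x}$ and $g=\sum_yg_y\mathbb I_{J'_y}$, so that $\|f\|_2^2=\|g\|_2^2=\alpha/3$. Since $d$ is a probability density with uniform marginals, the Cauchy--Schwarz inequality gives
\[
\mean\big(f_x[d]_{xy}g_y\big)=\frac9{\alpha^2}\iint f(u)g(v)d(u,v)\,du\,dv\le\frac9{\alpha^2}\|f\|_2\|g\|_2=3R .
\]
Hence $\|[d]\|_{(\infty)}\le3R$ and $\|[d]\|_{(1)}\le3\cdot2^tR$.

\emph{Step 3: the test.} By \eqref{restrict}, the matrix $\Delta=[d]-\mathbf 1-\kappa Y$ also equals $[d-c]+\kappa(F-Y)$. Where $W\ne0$ we have $\Delta\ge-1+8\kappa\ge1$. Statement 3 of Lemma \ref{key} therefore gives
\[
\langle\Delta,W\rangle\ge1 .
\]
The first expression for $\Delta$ gives $\|\Delta\|_{(1)}\le3\cdot2^tR+1+8\sqrt R\le12\cdot2^tR$. By \eqref{schatten} and statement 4, for large $t$,
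\[
|\langle\Delta,W-W_0\rangle|\le24\cdot4^{-t}R\le1/4 .
\]
The second expression, with \eqref{restrict} and statements 2 and 4, gives
\[
|\langle\Delta,W_0\rangle|\le9KR^2\|d-c\|_1+1/4 .
\]
The three inequalities imply $\|d-c\|_1\ge1/(18KR^2)$.

Finally, let $G\ge0$ have rank at most $n$, and put $t=\lceil\log_2(2n+1)\rceil$. Apply the last bound to the density $d$ of Lemma \ref{round}. For large $n$ we obtain
\[
\|c-G\|_1\ge\frac1{108KR^2}\ge\frac1{108}\exp\big(-3A_0\sqrt t\,(\log t)^2\big),
\]
which gives \eqref{lower}. $\square$

\pf{Theorem \ref{main}}
The upper bound in statement 1 follows from \eqref{tail} by truncation. The upper bounds in statements 2 and 3 are Theorems \ref{sharp} and \ref{gen}. The lower bound in statement 3 is Theorem \ref{counter} with $\eta=1/2$ and $p_0=p$, because members of $\mathcal F_n$ have rank at most $n+1$. Since $e_n\ge e_n^\pm$, only the lower bound in statement 1 remains.

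We use the counting argument of Alon et al. (1985) \cite{AFR}. By Warren (1968) \cite{W}, $\mu$ real polynomials of degree at most $2$ in $\nu\le\mu$ variables have at most $(8e\mu/\nu)^\nu$ sign patterns without zeros. Let $N=200(n+2)$. The entries of an $N\times N$ matrix of rank at most $n+2$ are quadratic polynomials in $2(n+2)N=N^2/100$ variables. So these matrices have at most $(800e)^{N^2/100}<e^{N^2/8}$ such patterns.

By Hoeffding's inequality, a uniformly random sign matrix differs from a given pattern in at most $N^2/4$ entries with probability at most $e^{-N^2/8}$. Hence some sign matrix $F$ differs from each of these patterns in more than $N^2/4$ entries.

Build $P_F$ on $I=[0,1/2]$ and $J=[1/2,1]$. Put $c=1+\sigma P_F$ with $\sigma=4^{-1/p}N^{-\beta}\le1/2$. By \eqref{schatten}, $\|F\|_{(p)}\le N^\beta$, so Lemma \ref{embed} gives $c\in\mathcal C_p$.

Let $g$ be any kernel of rank at most $n+1$, and put $Z_{xy}=\iint_{I_x\times J_y}g(u,v)s(u)s(v)\,du\,dv$. This matrix has rank at most $n+1$. Adding a small constant to all its entries removes the zeros, keeps the other signs, and raises the rank by at most $1$. Therefore $Z_{xy}F_{xy}\le0$ for more than $N^2/4$ pairs $(x,y)$.

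The same integral with $c$ in place of $g$ equals $\sigma F_{xy}/(16N^2)$. Since $|s|\le1$, each of these pairs contributes at least $\sigma/(16N^2)$ to $\|c-g\|_1$. Thus $E_n^\pm(c)\ge\sigma/64$, which has order $n^{-\beta}$. $\square$

\pf{Corollary \ref{chain}}
The law $\mathbb P_c^T$ has density $\prod_{i=1}^Tc(u_{i-1},u_i)$. Replace the factors by $d$ one at a time. As the marginals are uniform, we get $d_{TV}(\mathbb P_c^T,\mathbb P_d^T)\le T\|c-d\|_1/2$.

Take $d_0\in\mathcal F_n$ with $\|c-d_0\|_1=O((\log n/n)^{1/4})$, by Theorem \ref{gen} with $p=1$. Put $d=(1-1/n)d_0+1/n$. Then $d\in\mathcal F_n$ and $\|d-d_0\|_1\le2/n$. Moreover $d^j-1=(1-1/n)^j(d_0^j-1)$ and $0\le d_0^j\le\|d_0\|_\infty$. So $d$ generates a $\psi$-mixing chain. This proves statement 1.

For statement 2, reversibility follows from the symmetry of $c$. The kernel $c-1$ has zero marginals, so $c^j-1$ is its $j$-fold composition with itself. Hence $\|c^j-1\|_\infty\le\eta^j$. The total variation distance between two laws is at least the distance between the laws of their first two coordinates. Inequality \eqref{lower} completes the proof. $\square$

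\begin{thebibliography}{99}
\bibitem{AFR} N. Alon, P. Frankl, V. R\"odl (1985). Geometrical realization of set systems and probabilistic communication complexity. \emph{Proc. 26th FOCS}, 277--280.
\bibitem{AWR} J. Altschuler, J. Weed, P. Rigollet (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{Advances in Neural Information Processing Systems} 30.
\bibitem{AGM} C. Amblard, S. Girard, L. Menneteau (2013). Bivariate copulas defined from matrices. arXiv:1310.5560.
\bibitem{Bu} S. Budzinskiy (2023). Quasioptimal alternating projections and their use in low-rank approximation of matrices and tensors. arXiv:2308.16097.
\bibitem{CLRS} S. O. Chan, J. R. Lee, P. Raghavendra, D. Steurer (2013). Approximate constraint satisfaction requires large LP relaxations. arXiv:1309.0563.
\bibitem{JL} W. B. Johnson, J. Lindenstrauss (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 189--206.
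\bibitem{KNP} A. E. Koudou, Y. I. Ngounou Bakam, D. Pommeret (2026). Lancaster copulas. arXiv:2607.01558.
\bibitem{LRS} J. R. Lee, P. Raghavendra, D. Steurer (2015). Lower bounds on the size of semidefinite programming relaxations. \emph{Proc. 47th STOC}; arXiv:1411.6317.
\bibitem{L} M. Longla (2023). New copula families and mixing properties. arXiv:2308.11074.
\bibitem{Sh} A. A. Sherstov (2011). The pattern matrix method. \emph{SIAM J. Comput.} 40, 1969--2000.
\bibitem{SZ} Y. Shi, Y. Zhu (2009). Quantum communication complexity of block-composed functions. \emph{Quantum Inf. Comput.} 9, 444--460.
\bibitem{SN} G.-J. Song, M. K. Ng (2020). Nonnegative low rank matrix approximation for nonnegative matrices. \emph{Appl. Math. Lett.} 105, 106300.
\bibitem{Sz} B. Szegedy (2011). Limits of kernel operators and the spectral regularity lemma. \emph{European J. Combin.} 32, 1156--1167.
\bibitem{Tr} J. A. Tropp (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
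\bibitem{UT} M. Udell, A. Townsend (2019). Why are big data matrices approximately low rank? \emph{SIAM J. Math. Data Sci.} 1, 144--160.
\bibitem{W} H. E. Warren (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133, 167--178.
\end{thebibliography}
\end{document}
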